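# Optimal Minimax Rates for Linear Models with Many Instruments, Many Controls and Unknown Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the design and the unknown error variances limit the uniform power of specification tests for linear instrumental variable models. We condition on the instruments. The errors are independent with bounded fourth moments, a fixed number of endogenous regressors have bounded coefficients, and the coefficients of the controls are unrestricted. For every design, every subspace or ellipsoid of alternatives, and a general convex restriction on the variances, a convex program gives the minimax rate up to design-free constants.

Under arbitrary bounded heteroskedasticity and an $r$-dimensional space of alternatives, there is a sharp boundary. Let $p$ bound the leverages of the controls, and let $h<1$ bound those of the controls and instruments together. If $(1-p)(1-h)>p^2$, every design has the rate $r^{1/4}n^{-1/2}$, which is never slower than $n^{-1/4}$. If $(1-p)(1-h)<p^2$, there are designs whose minimax separation does not tend to zero. On the favorable side, for regression models with $r\to\infty$, we find the exact minimax constant and a test that attains it.

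**Keywords:** optimal minimax rate; specification test; heteroskedasticity; many instruments; many controls; leverage

**JEL Classification:** C12; C14; C26

## 1 Introduction

A rough departure from a regression model can look like additional noise. When the error variances are known, the residual sum of squares detects every departure that is large relative to $n^{-1/4}$. Guerre and Lavergne (2002) left open what can be detected when the alternative is rough and the variances are unknown. Hitomi, Iwasawa, and Nishiyama (2020) obtained the rate $n^{-1/4}$ on one class of alternatives with a nearest neighbor test, and raised the problem of many weak instruments. Behind both papers lies a general question: for which null models, alternatives and designs can misspecification be told apart from heteroskedasticity, and at what rate?

The question matters most when the model is large. Judge designs have many instruments, and panel and matched employer–employee data have many fixed effects. Partialling out many controls turns heteroskedasticity into correlation among the residuals. Such correlation is exactly what a specification test treats as evidence against the model.

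We work with a linear null model, nonrandom instruments and independent errors with bounded fourth moments. There are three main results.

1. For any design and any subspace or ellipsoid of alternatives, the squared minimax separation is $R/n$ up to constants, where $R$ is the value of a convex program (Propositions 1 and 2). Convex restrictions on the variances are allowed. No condition is placed on leverage or on the strength of the instruments.
2. For $r$-dimensional linear alternatives and arbitrary bounded heteroskedasticity, the curve $(1-p)(1-h)=p^2$ in the two leverage bounds separates two regimes (Proposition 3). On one side, all designs have the known-variance rate. On the other, some designs have no vanishing rate at all.
3. Throughout the favorable regime, for regression models with $r\to\infty$ and error probabilities $\alpha,\beta<1/2$, the squared minimax separation is asymptotically $(z_\alpha+z_\beta)\sqrt{2\nu}/n$ (Proposition 4). Here the variance bound is normalized to one, and $\nu$ is a computable effective number of restrictions.

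The main new tool is a dimension-free matrix inequality, Lemma 2. It shows that on the favorable side no change in the variances can imitate the covariance of a random alternative.

Minimax testing against ellipsoids with known variances goes back to Ermakov (1991) and Ingster (1993); see also Baraud (2002) and, for known unequal variances, Laurent, Loubes, and Marteau (2012). Baraud, Huet, and Laurent (2003) and Ingster and Sapatinas (2009) allow an unknown constant variance. The latter require an effective dimension of order $o(n)$. We take from this literature the pairing of quadratic tests with least favorable priors. Juditsky and Nemirovski (2020) design quadratic tests by convex optimization. The confounding of a rough mean with the variance drives lower bounds in Wang, Brown, Cai, and Levine (2008) and Kotekal and Kundu (2023), where the variance is the object of interest.

The econometric literature supplies valid procedures under sufficient conditions on the design. Chao, Hausman, Newey, Swanson, and Woutersen (2014) test many overidentifying restrictions with few regressors and leverages bounded away from one. Cattaneo, Jansson, and Newey (2018) treat a few coefficients with many controls whose leverages are below one half. These conditions correspond to the two ends, $p=0$ and $p=h$, of our boundary. The leave-out methods of Kline, Saggio, and Sølvsten (2020) and Anatolyev and Sølvsten (2023) allow larger leverages, but restrict the magnitude of the regression function. We do not, so our impossibility result does not conflict with theirs. To our knowledge, the rate for a general design, the boundary and the exact constant are new.

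Sections 2 and 3 set out the model and assumptions. Section 4 gives the general rate, and Section 5 gives the boundary and the exact constant. Section 6 contains applications, and Section 7 concludes. Propositions are proved in the Appendix and lemmas in the Supplemental Material.

## 2 Framework

We observe $(Y_i,X_i,Z_i)$, $i=1,\dots,n$. The instruments $Z_i$ are nonrandom and include a vector of controls $W_i$ of any dimension. The model is

$$Y_i=X_i'\theta+W_i'\gamma+u_i,\qquad E(u_i)=0. \tag{1}$$

The regressors $X_i\in\mathbb R^{l_x}$ may be endogenous, $\theta$ lies in a nonempty compact set $\Theta$, and $\gamma$ is unrestricted. The case $l_x=0$ is the regression model.

Stack the observations. Let $P$ be the orthogonal projection onto the columns of $W$, let $Q=I-P$, and put $\delta_\theta=QE(Y-X\theta)$. For a set $\mathcal M$ in the range of $Q$, the hypotheses are

$$H_0:\ \delta_{\theta_0}=0\text{ for some }\theta_0\in\Theta,$$

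$$H_1(\rho):\ \delta_\theta\in\mathcal M\ \text{ and }\ \|\delta_\theta\|^2\ge n\rho^2\ \text{ for all }\theta\in\Theta.$$

If $\mathcal M$ is the column space of $QZ$, this is a test of overidentifying restrictions. If also $l_x=0$, it is the general linear hypothesis. Spline and kernel smoothness classes give ellipsoids.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some randomized test has size at most $\alpha$ on $H_0$ and power at least $1-\beta$ throughout $H_1(\rho)$. Both requirements range over all distributions satisfying Assumptions 1 and 2 below. This criterion is conditional on the instruments, whereas Guerre and Lavergne (2002) and Hitomi et al. (2020) average over a random design.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{op}$ is the operator norm. A symmetric matrix $A$ has positive and negative parts $A_+,A_-\succeq0$. We write $\mathbb S$ for the symmetric matrices with $A=QAQ$, $e_i$ for the coordinate vectors, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

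## 3 Assumptions

Let $\omega_i=(Y_i,X_i')'-E(Y_i,X_i')'$, $k=l_x+1$, and $\Gamma^2=1+\max_\Theta\|\theta\|^2$.

**Assumption 1.** *The $\omega_i$ are independent, and $E\|\omega_i\|^4\le\kappa$ for a constant $\kappa\ge3$.*

**Assumption 2.** *For each $\theta\in\Theta$, the vector with entries $\operatorname{var}(Y_i-X_i'\theta)$ belongs to $\mathcal V$. Here $\mathcal V$ is a given closed convex subset of $[0,1]^n$ that contains $\mathbf 1=(1,\dots,1)'$.*

The upper bound on the variances is normalized to one, and $\mathcal V$ records what else is known. The leading cases are known variances, $\{\mathbf 1\}$; homoskedasticity, $\{v\mathbf 1:0\le v\le1\}$; and arbitrary heteroskedasticity, $[0,1]^n$.

**Assumption 3.** *The set $\mathcal M\ne\{0\}$ is closed, convex and symmetric. Its gauge $\|x\|_{\mathcal M}=\inf\{t>0:x\in t\mathcal M\}$ satisfies, for some $\tau\ge1$,*

$$E\Big\|\sum_j\sqrt{w_j}\,g_jx_j\Big\|_{\mathcal M}\le\tau$$

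*for all finite families $x_j\in\mathcal M$, probability weights $w_j$, and independent standard normal $g_j$.*

This is a type 2 condition, and $\tau$ enters only the lower bound. Subspaces and ellipsoids have $\tau=1$ by Jensen's inequality. The Hölder class of Section 6 and its image under $Q$ satisfy it with $\tau=2\sqrt{\log n}$, because the Hölder gauge is a maximum of at most $n^2$ linear forms.

## 4 Optimal Minimax Rate

Let $\mathcal S$ be the convex hull of $\{xx':x\in\mathcal M\}$, and define

$$R=\sup\big\{\operatorname{tr}\Sigma:\ \Sigma\in\mathcal S,\ \ \|\Sigma-Q\operatorname{diag}(v^0-v^1)Q\|\le1\ \text{ for some }v^0,v^1\in\mathcal V\big\}. \tag{2}$$

Thus $R\in(0,\infty)$ is the largest expected squared norm of a random alternative whose covariance is nearly reproduced by a change in the variances.

**Proposition 1** (*Lower Bound*). *Under Assumptions 1–3, for every $n$ and every design,*

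$$n\rho_n^{*2}\ge\frac{(1-\alpha-\beta)^4}{1400\,\tau^2}\,R.$$

The test comes from the dual of (2), which is derived in Appendix A-2:

$$R=\min_{A\in\mathbb S}\Big\{\|A\|+\max_{v^0,v^1\in\mathcal V}\sum_iA_{ii}(v_i^0-v_i^1)+\sup_{x\in\mathcal M}\big(\|x\|^2-x'Ax\big)\Big\}. \tag{3}$$

The three terms are nonnegative. They measure the sampling error of a quadratic form, its bias from the unknown variances, and its approximation error on $\mathcal M$.

Let $A$ solve (3). Put $u_\theta=Y-X\theta$ and $\lambda=2k\Gamma^2\{\kappa/\min(\alpha,\beta)\}^{1/2}$. The test statistic is

$$T_n=\min_{\theta\in\Theta}\big\{u_\theta'Au_\theta+2\lambda\|Au_\theta\|\big\}-\max_{v\in\mathcal V}\sum_iA_{ii}v_i. \tag{4}$$

The term $\|Au_\theta\|$ offsets the cross product of signal and noise. It is the reason that no condition on the eigenvalues of $A$ is needed.

**Proposition 2.** *Under Assumptions 1–3, the test that rejects when $T_n>3\lambda^2R$ has size at most $\alpha$. It has power at least $1-\beta$ throughout $H_1(\rho)$ whenever $n\rho^2>6\lambda^2R$.*

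For subspaces and ellipsoids, the two propositions give

$$\rho_n^*\asymp\sqrt{R/n},$$

with constants depending only on $\alpha,\beta,\kappa,l_x$ and $\Gamma$. With known variances, (2) forces $\|\Sigma\|\le1$ and hence $R\le\sqrt n$. This is the familiar rate $n^{-1/4}$. The next section determines when it survives heteroskedasticity.

## 5 Many Instruments and Many Controls

**Assumption 4.** *$\mathcal V=[0,1]^n$, and $\mathcal M$ is a subspace of dimension $r\ge1$ with orthogonal projection $B$. For constants $0\le p\le h<1$ and all $i$,*

$$P_{ii}\le p,\qquad P_{ii}+B_{ii}\le h.$$

Write $M=I-P-B$ for the residual projection of the unrestricted model.

**Proposition 3** (*Leverage Boundary*). *Let Assumptions 1 and 2 hold.*

*(i) Suppose that*

$$(1-p)(1-h)>p^2. \tag{5}$$

*Then every design satisfying Assumption 4 has $\sqrt r\le R\le C(p,h)\sqrt r$. Hence $\rho_n^*\asymp r^{1/4}n^{-1/2}$.*

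*(ii) If $(1-p)(1-h)<p^2$, there is a sequence of designs satisfying Assumption 4 with $\liminf_n\rho_n^*>0$.*

Under (5), heteroskedasticity affects only the constant, which we now identify. For a diagonal matrix $D$, put

$$\Sigma(D)=(B+BDB)_+,\qquad A(D)=\Sigma(D)-QDQ,\qquad \Psi(D)=\|\Sigma(D)\|^2-\|QDQ\|^2.$$

By Lemma 3, $\Psi$ is concave and has a maximizer $D^*$. Set

$$\nu=\Psi(D^*),\qquad A^*=A(D^*).$$

The matrix $A^*$ has zero diagonal and annihilates the controls. Its quadratic form therefore has mean zero under the regression null, whatever the variances. The construction is a relative of Rao's (1970) minimum norm quadratic estimation, with a one-sided constraint on the alternative.

Let $\bar D$ be $D^*$ with its entries clipped to $[-r^{1/8},r^{1/8}]$. Put $\bar A=A(\bar D)$ and

$$S_n=\frac{Y'A^*Y+(\log r)\,\|(A^*-\bar A)Y\|}{\sqrt{2\nu}}. \tag{6}$$

**Proposition 4** (*Exact Constant*). *Let $l_x=0$ and $\alpha,\beta<1/2$. Let Assumptions 1, 2 and 4 and condition (5) hold with fixed $\kappa,p,h$, and let $r\to\infty$. Then*

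$$n\rho_n^{*2}=\{z_\alpha+z_\beta+o(1)\}\sqrt{2\nu}.$$

*The test $S_n>z_\alpha$ has size at most $\alpha+o(1)$. For each fixed $a>z_\alpha$ and $n\rho^2=a\sqrt{2\nu}$, its minimal power over $H_1(\rho)$ is at least $\Phi(a-z_\alpha)-o(1)$.*

The critical values above use the upper bound on the variances. For continuously distributed errors, the optimal rate can be attained without any such bound. Define

$$\hat\sigma^4=\nu^{-1}\sum_i\|A^*e_i\|^2\,(MY)_i^4.$$

**Proposition 5.** *Let $l_x=0$, and let the design satisfy the leverage bounds of Assumption 4 and (5). In place of Assumptions 1 and 2, suppose $\omega_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent with mean zero, variance one and densities bounded by $K$. There is $\lambda_0=\lambda_0(\alpha,K,h)$ such that the test rejecting when*

$$Y'A^*Y>\lambda_0^2\hat\sigma^2\sqrt\nu\quad\text{or}\quad\|A^*Y\|>\lambda_0\hat\sigma\sqrt\nu$$

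*has size at most $\alpha$ for every $n$ and all $\sigma_1,\dots,\sigma_n>0$. Its power is at least $1-\beta$ whenever $\delta=QE(Y)\in\mathcal M$ and*

$$\|\delta\|^2\ge C\sqrt r\,\max_i(E\omega_i^4)^{1/2},$$

*where $C$ depends only on $\alpha,\beta,K,p,h$.*

## 6 Applications

Throughout this section, Assumptions 1 and 2 hold with $\mathcal V=[0,1]^n$.

**Many weak instruments.** Without controls, the rate is a function of the leverages alone, even when some of them equal one.

**Proposition 6.** *Let $P=0$, and let $\mathcal M\ne\{0\}$ be a subspace with projection $B$. Order the leverages $h_i=B_{ii}$ decreasingly, and put*

$$R_0=\min_{0\le j\le n}\Big\{j+\Big(\sum_{i>j}\frac{h_i}{1-h_i}\Big)^{1/2}\Big\},$$

*with $1/0=\infty$. Then $R_0/13\le R\le2R_0$.*

If $P=0$ and $\max_ih_i\le h<1$, the constant $\nu$ is explicit too. Let $\mathbf h=(h_i)$, and let $B\circ B$ be the entrywise square of $B$, whose row sums are the $h_i$. The Neumann series shows that $d=(I-B\circ B)^{-1}\mathbf h$ has entries in $[0,h/(1-h)]$. For $D=\operatorname{diag}(d)$, the matrix $A(D)=B+BDB-D$ has zero diagonal. Lemma 3 then gives

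$$\nu=r+\mathbf h'(I-B\circ B)^{-1}\mathbf h.$$

With equal leverages this is $r/(1-r/n)$.

**Non-smooth alternatives.** Let $n\ge2$, and let $i^*\ne i$ index a nearest neighbor of $Z_i$. For $L>0$ and $0<s\le1$, put

$$a_i=\min\{1,L\|Z_i-Z_{i^*}\|^s\},\qquad\Delta=\sum_ia_i^2.$$

**Proposition 7.** *Let $P=0$ and $\mathcal M=\{x:|x_i-x_j|\le L\|Z_i-Z_j\|^s\text{ for all }i,j\}$. For every design, in any dimension,*

$$\Delta/4\le n\rho_n^{*2}\le6\lambda^2(\Delta+2\sqrt n).$$

Conditionally on the instruments, the rate $n^{-1/4}$ is therefore attainable against this class if and only if $\Delta=O(\sqrt n)$. When $\Delta\ge\sqrt n$, the proof shows that a modification of the nearest neighbor statistic of Hitomi et al. (2020) is rate optimal. On a regular grid in $[0,1]^l$, the condition becomes $s\ge l/4$, and the minimax rate for $s\le l/4$ is $n^{-s/l}$.

**Heterogeneous trends in panels.** Let the controls be the fixed effects of $r$ individuals, and let the alternative add individual linear trends.

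With three periods, $(p,h)=(1/3,5/6)$ lies exactly on the boundary. Take $D=\operatorname{diag}(1,-1/2,1)$ for each individual. This matrix fixes $(-1,0,1)'$ and maps $(1,-2,1)'$ to $(1,1,1)'$, so $QDQ=B$. Hence $R\ge n/3$, and the minimax separation does not vanish.

With four periods, $(p,h)=(1/4,7/10)$ satisfies (5). Substitution shows that the blocks $D^*=\operatorname{diag}(55,-5,-5,55)/26$ make the diagonal of $A(D^*)$ zero. Thus $\nu=75r/26$, and Proposition 4 gives the rate $n^{-1/4}$ with its exact constant.

## 7 Conclusion

For linear models with nonrandom instruments and independent errors, program (2) measures the cost of unknown error variances against subspaces and ellipsoids. For linear alternatives, that cost is at most a constant factor when $(1-p)(1-h)>p^2$. When the inequality is reversed, it can prevent the minimax separation from vanishing.

Several questions remain. For Hölder classes with general controls, our two bounds on $\rho_n^*$ differ by a factor of order $\sqrt{\log n}$. The exact constant is established only without endogenous regressors, and the test attaining it uses the variance bound. The finite-sample critical values of Propositions 2 and 5 are conservative, and we have not studied their calibration by simulation.

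## References

Anatolyev, S., & Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics*, *236*, 105473.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, *8*, 577–606.

Baraud, Y., Huet, S., & Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, *31*, 225–251.

Cattaneo, M. D., Jansson, M., & Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, *113*, 1350–1361.

Chao, J. C., Hausman, J. A., Newey, W. K., Swanson, N. R., & Woutersen, T. (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. *Journal of Econometrics*, *178*, 15–21.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, *17*, 413–415.

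Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability & Its Applications*, *35*, 667–679.

Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica*, *130*, 265–277.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, *18*, 1139–1171.

Hitomi, K., Iwasawa, M., & Nishiyama, Y. (2020). *Optimal minimax rates against non-smooth alternatives.* KIER Discussion Paper, Kyoto University.

Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, *76*, 620–630.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Mathematical Methods of Statistics*, *2*.

Ingster, Y. I., & Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics*, *18*, 241–269.

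Juditsky, A., & Nemirovski, A. (2020). *Statistical inference via convex optimization.* Princeton University Press.

Kline, P., Saggio, R., & Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica*, *88*, 1859–1898.

Kotekal, S., & Kundu, S. (2023). *Optimal heteroskedasticity testing in nonparametric regression.* arXiv:2310.12424.

Laurent, B., Loubes, J.-M., & Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, *6*, 91–122.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association*, *65*, 161–172.

Rockafellar, R. T. (1970). *Convex analysis.* Princeton University Press.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis*, *9*, 511–530.

Wang, L., Brown, L. D., Cai, T. T., & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, *36*, 646–664.

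## APPENDIX: Proofs

### A-1 Proof of Proposition 1

Both Gaussian lower bounds use the following reduction.

**Lemma 1.** *Let $\Omega_0,\Omega_1$ be diagonal with diagonals in $\mathcal V$. Let $\delta\sim N(0,\Sigma_1)$ with $0\preceq\Sigma_1\in\mathbb S$, and put $\pi=\Pr(\delta\notin\mathcal M\text{ or }\|\delta\|^2<n\rho^2)$. Suppose a test has size at most $\alpha$ and power at least $1-\beta$ throughout $H_1(\rho)$. Then, for every $\epsilon>0$, some test of $N(0,Q\Omega_0Q)$ against $N(0,Q\Omega_1Q+\Sigma_1)$ has size at most $\alpha+\epsilon$ and power at least $1-\beta-\pi-\epsilon$.*

Put $\eta=1-\alpha-\beta$ and $t=\eta^2/(16\tau^2)$. Choose $\Sigma=Q\operatorname{diag}(v^0-v^1)Q+\Xi$ feasible in (2), with $\|\Xi\|\le1$ and $\operatorname{tr}\Sigma\ge R/2$. Take

$$\Omega_j=\operatorname{diag}\{(1-t)\mathbf 1+tv^j\},\qquad\Sigma_1=t\Sigma.$$

The covariances in Lemma 1 are $C_0=Q\Omega_0Q\succeq Q/2$ and $C_0+t\Xi$. On the range of $Q$, the eigenvalues $\mu_j$ of $tC_0^{-1/2}\Xi C_0^{-1/2}$ satisfy $\sum\mu_j^2\le4t^2\le1/4$. The Kullback–Leibler divergence is therefore

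$$\tfrac12\sum_j\{\mu_j-\log(1+\mu_j)\}\le2t^2.$$

By Pinsker's inequality, the total variation distance is at most $t$.

Assumption 3 and Markov's inequality give $\Pr(\delta\notin\mathcal M)\le\sqrt t\,\tau=\eta/4$. The variable $V=\|\delta\|^2/(t\operatorname{tr}\Sigma)$ is a convex combination of independent $\chi_1^2$ variables, so $Ee^{-bV}\le(1+2b)^{-1/2}$. Taking $b=1/(2x)$ gives $\Pr(V\le x)\le\sqrt{ex}$, which equals $\eta/4$ at $x=\eta^2/(16e)$.

Hence $\pi\le\eta/2$ when $n\rho^2\le xtR/2$. If a test met both requirements at such a $\rho$, Lemma 1 would give $\eta/2\le t$, which is false. Finally, $xt/2=\eta^4/(512e\tau^2)\ge\eta^4/(1400\tau^2)$. $\square$

### A-2 Proof of Proposition 2

We first prove (3). Let $\mathcal K\subset\mathbb S$ consist of the matrices that satisfy the norm constraint in (2). It is convex and contains zero in its interior, and its support function is the sum of the first two terms in (3). Also $0\in\mathcal S$, so the relative interiors of $\mathcal K$ and $\mathcal S$ meet. For such sets, the support function of the intersection is the infimal convolution of the two support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Evaluating at $Q$ gives (3).

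Let $\omega$ be the $n\times k$ matrix with rows $\omega_i'$, and put $\varepsilon_\theta=\omega(1,-\theta')'$. Let $\Pi$ project onto the column space of $AE(Y,X)$. This space has dimension at most $k$ and contains every $A\delta_\theta$.

Each entry of $\omega'A\omega$ is a sum of uncorrelated terms indexed by pairs $i\le j$. Its variance is at most

$$\kappa\sum_iA_{ii}^2+4\kappa\sum_{i<j}A_{ij}^2\le2\kappa R^2.$$

Moreover, $E\|A\omega\|^2\le\sqrt\kappa R^2$ and $E\|\Pi\omega\|^2\le k\sqrt\kappa$. By Markov's inequality, except with probability $4\kappa k^2\Gamma^4/\lambda^2=\min(\alpha,\beta)$, we have for all $\theta\in\Theta$

$$|\varepsilon_\theta'A\varepsilon_\theta-E\varepsilon_\theta'A\varepsilon_\theta|\le\lambda R,\qquad\|A\varepsilon_\theta\|\le\lambda R,\qquad\|\Pi\varepsilon_\theta\|\le\lambda. \tag{A.1}$$

By Assumption 2, $E\varepsilon_\theta'A\varepsilon_\theta=\sum_iA_{ii}v_i$ for some $v\in\mathcal V$.

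Work on the event (A.1). Under $H_0$, evaluating (4) at $\theta_0$ gives $T_n\le\lambda R+2\lambda^2R\le3\lambda^2R$. Under $H_1(\rho)$, (3) gives for each $\theta$

$$\delta_\theta'A\delta_\theta+E\varepsilon_\theta'A\varepsilon_\theta-\max_{v\in\mathcal V}\sum_iA_{ii}v_i\ge n\rho^2-R.$$

In addition,

$$2\delta_\theta'A\varepsilon_\theta+2\lambda\|Au_\theta\|\ge-2\lambda\|A\delta_\theta\|+2\lambda(\|A\delta_\theta\|-\lambda R)=-2\lambda^2R.$$

Since $\lambda\ge2$, we obtain $T_n\ge n\rho^2-(1+\lambda+2\lambda^2)R\ge n\rho^2-3\lambda^2R$. $\square$

The same argument applies to any $A\in\mathbb S$, with $R$ replaced by any positive upper bound on its objective value in (3).

### A-3 Proof of Proposition 3

**Lemma 2.** *Under the leverage bounds of Assumption 4 and condition (5), there is $c=c(p,h)\in(0,1]$ such that*

$$\|\Sigma-QDQ\|^2\ge c\|D\|^2$$

*for all $n$, all diagonal $D$, and all $\Sigma=B\Sigma B\succeq0$.*

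(i) Here $\mathcal S=\{\Sigma\succeq0:\Sigma=B\Sigma B\}$. The choice $\Sigma=B/\sqrt r$ gives $R\ge\sqrt r$. By Lemma 2, every $\Sigma\in\mathcal S$ and diagonal $D$ satisfy

$$\operatorname{tr}\Sigma\le\sqrt r\,\|\Sigma\|\le\sqrt r\,(1+c^{-1/2})\|\Sigma-QDQ\|. \tag{A.2}$$

Hence $R\le(1+c^{-1/2})\sqrt r$. The rate follows from Propositions 1 and 2.

(ii) If $p\ge1/2$, the hypothesis forces $h>1/2$. In all cases, continuity therefore gives a rational number $q=a/(a+b)$, with positive integers $a<b$, such that $q\le p$ and $(1-q)(1-h)<q^2$.

A real symmetric matrix with prescribed diagonal and eigenvalues exists whenever the eigenvalues majorize the diagonal (Horn, 1954). So there is a $b\times a$ matrix $U$ with orthonormal columns whose rows all have squared norm $a/b$. In $\mathbb R^b\times\mathbb R^a$, let the ranges of $P$, $M$ and $B$ be, respectively,

$$\{(\sqrt{1-q}\,Ux,\ \sqrt q\,x)\},\qquad\{(\sqrt q\,Ux,\ -\sqrt{1-q}\,x)\},\qquad\{(y,0):U'y=0\}.$$

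These spaces form an orthogonal decomposition. Every $P_{ii}$ equals $q$. On the first $b$ coordinates, $M_{ii}=q^2/(1-q)>1-h$. On the others, $M_{ii}=1-q\ge1-h$. The leverage bounds therefore hold.

The matrix $D=\operatorname{diag}(I_b,-\frac q{1-q}I_a)$ has entries in $[-1,1]$. It fixes the range of $B$ pointwise and maps the range of $M$ into that of $P$. Thus $QDQ=B$.

Repeat this block $\lfloor n/(a+b)\rfloor$ times, and give the remaining observations zero rows in $P$, $B$ and $D$. Then $\Sigma=B$ is feasible in (2), so $R\ge r=(1-2q)n+O(1)$. Apply Proposition 1. $\square$

### A-4 Proof of Proposition 4

**Lemma 3.** *Under the conditions of Lemma 2, $\Psi$ is concave and attains its maximum. A diagonal $D$ is a maximizer if and only if $A(D)$ has zero diagonal. Moreover,*

$$BA^*B\succeq B,\qquad\nu=\|A^*\|^2=\operatorname{tr}\Sigma(D^*),\qquad r\le\nu\le(1+c^{-1/2})^2r.$$

*If $D_u$ is $D^*$ clipped to $[-u,u]$, then $\|D^*-D_u\|^2\le u^{-c/3}\nu/c$ for all $u\ge1$.*

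**Lemma 4.** *Let $A_n$ be symmetric with zero diagonal, $\|A_n\|^2=1/2$ and $\|A_n\|_{op}\to0$. Let the $\omega_i$ be independent and centered, with variances at most one and fourth moments at most $\kappa$. Then every subsequence of $\omega'A_n\omega$ has a further subsequence that converges in law to $N(0,v)$ for some $v\in[0,1]$.*

Put $\tilde A=A^*-\bar A$ and $\bar\Sigma=\Sigma(\bar D)$. Taking the positive part is a contraction in the Frobenius norm, so Lemma 3 gives

$$\|\bar A\|_{op}\le3r^{1/8},\qquad\|\tilde A\|+\|\bar\Sigma-\Sigma(D^*)\|\le3\|D^*-\bar D\|=O(r^{1/2-c/48}). \tag{A.3}$$

It follows that $\|A^*\|_{op}=o(\sqrt\nu)$ and $\|\bar A\|^2\sim\nu$. Since $\bar\Sigma-\Sigma(D^*)$ has rank at most $r$, we also have $\operatorname{tr}\bar\Sigma\sim\nu$. Lemma 2 gives $\|\bar\Sigma\|^2=O(\nu)$.

*Upper bound.* Consider any sequence of admissible distributions. Lemma 4 applies to $\xi_n=\omega'A^*\omega/\sqrt{2\nu}$. By (A.3), $(\log r)\|\tilde A\omega\|=o_p(\sqrt\nu)$. Thus $S_n=\xi_n+o_p(1)$ under $H_0$, which proves the size claim because $z_\alpha>0$.

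Now let $\delta=QE(Y)\in\mathcal M$ with $\|\delta\|^2\ge a\sqrt{2\nu}$. Then

$$\sqrt{2\nu}\,S_n\ge\|\delta\|^2+2\delta'\bar A\omega+\omega'A^*\omega+\big[2\delta'\tilde A\omega+(\log r)\|\tilde A\delta\|\big]-(\log r)\|\tilde A\omega\|.$$

By Chebyshev's inequality, the bracket is nonnegative with probability at least $1-4/\log^2r$. The standard deviation of $2\delta'\bar A\omega$ is at most $6r^{1/8}\|\delta\|=o(\|\delta\|^2)$. Hence $S_n\ge a+\xi_n-o_p(1)$, and Lemma 4 gives the power claim.

For any $\epsilon>0$, the critical value $z_\alpha+\epsilon$ and $a=z_\alpha+z_\beta+2\epsilon$ meet both error requirements for large $n$. This bounds $\rho_n^*$ from above.

*Lower bound.* Fix $0<a<z_\alpha+z_\beta$ and put $t=a\sqrt{2/\nu}$. In Lemma 1 take

$$\Omega_0=I-t\bar D_-,\qquad\Omega_1=I-t\bar D_+,\qquad\Sigma_1=t\bar\Sigma.$$

The variances are admissible for large $n$ because $tr^{1/8}\to0$. The two covariances differ by $t\bar A$, and $C_0=Q\Omega_0Q$ satisfies $\|C_0-Q\|_{op}\to0$. The eigenvalues $\mu_j$ of $tC_0^{-1/2}\bar AC_0^{-1/2}$ therefore satisfy $\max|\mu_j|\to0$ and $\sum\mu_j^2\to2a^2$.

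Under the first Gaussian law, the log likelihood ratio is distributed as

$$\frac12\sum_j\Big\{\frac{\mu_jg_j^2}{1+\mu_j}-\log(1+\mu_j)\Big\}\ \xrightarrow{d}\ N(-a^2/2,\,a^2).$$

By the Neyman–Pearson lemma and Le Cam's third lemma, tests of size at most $\alpha+o(1)$ have power at most $\Phi(a-z_\alpha)+o(1)$. This limit is below $1-\beta$.

Under the prior, $\delta\in\mathcal M$, and $\|\delta\|^2$ has mean $t\operatorname{tr}\bar\Sigma\sim a\sqrt{2\nu}$ and variance $2t^2\|\bar\Sigma\|^2=O(1)$. Thus $\pi\to0$ when $n\rho^2=a_0\sqrt{2\nu}$ with $a_0<a$. Lemma 1 gives $\liminf n\rho_n^{*2}/\sqrt{2\nu}\ge a$. Let $a\uparrow z_\alpha+z_\beta$. $\square$

### A-5 Proof of Proposition 5

The weights $w_i=\|A^*e_i\|^2/\nu$ sum to one. Put $\sigma^4=\sum_iw_i\sigma_i^4$. Since $A^*$ has zero diagonal,

$$E(\omega'A^*\omega)^2=2\sum_{i,j}A_{ij}^{*2}\sigma_i^2\sigma_j^2\le2\nu\sigma^4,\qquad E\|A^*\omega\|^2\le\nu\sigma^2. \tag{A.4}$$

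Under both hypotheses, $MY=M\omega$. Conditioning on all errors but $\omega_i$, and using $M_{ii}\ge1-h$, gives

$$\Pr\{|(M\omega)_i|\le\epsilon\sigma_i\}\le2K\epsilon/(1-h).$$

By Markov's inequality, the indices at which this event occurs carry more than half of $\sum_i w_i\sigma_i^4$ with probability at most $4K\epsilon/(1-h)$. Otherwise $\hat\sigma^4\ge\epsilon^4\sigma^4/2$. Take $\epsilon=\alpha(1-h)/(8K)$. Then (A.4) and Chebyshev's inequality give size at most $\alpha$ for a sufficiently large $\lambda_0(\alpha,K,h)$.

For the power, let $\bar\sigma^4=\max_iE\omega_i^4$, so that $\sigma\le\bar\sigma$ and $E\hat\sigma^4\le3\bar\sigma^4$. For some $C_1=C_1(\beta)$, the following hold together with probability at least $1-\beta$:

$$\hat\sigma\le C_1\bar\sigma,\quad\|A^*\omega\|\le C_1\bar\sigma\sqrt\nu,\quad|\omega'A^*\omega|\le C_1\bar\sigma^2\sqrt\nu,\quad|\delta'A^*\omega|\le C_1\bar\sigma\|A^*\delta\|.$$

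If the test accepts on this event, then $\|A^*\delta\|\le(\lambda_0+1)C_1\bar\sigma\sqrt\nu$. Consequently,

$$\|\delta\|^2\le\delta'A^*\delta\le\{\lambda_0^2C_1^2+2(\lambda_0+1)C_1^2+C_1\}\,\bar\sigma^2\sqrt\nu.$$

The bound on $\nu$ in Lemma 3 completes the proof. $\square$

### A-6 Proof of Proposition 6

Here (3) reads $R=\min\{\|A\|+\sum_i|A_{ii}|:BAB\succeq B\}$. In particular, $R\ge\sqrt r$.

Let $j$ attain $R_0$. Let $\Lambda$ be diagonal with entries $h_i/(1-h_i)$ for $i>j$ and zero otherwise. The matrix $A=B-(\Lambda M+M\Lambda)/2$ is the leave-out form of Kline et al. (2020), with $j$ corrections omitted. It satisfies $BAB=B$, $\sum_i|A_{ii}|\le j$, and

$$\|A\|^2\le r+\|\Lambda M\|^2\le j+\sum_{i>j}\frac{h_i}{1-h_i}.$$

Hence $R\le2R_0$.

Conversely, let $A$ be optimal. From $A=BAB+MA+BAM$ we get

$$h_i\le(BAB)_{ii}\le|A_{ii}|+\sqrt{1-h_i}\;b_i,\qquad b_i=\|Ae_i\|+\|ABe_i\|,$$

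where $\sum_i b_i^2\le4R^2$. At most $4R$ indices have $|A_{ii}|\ge1/4$. For any other index, either $h_i\le1/2$ and $h_i/(1-h_i)\le2h_i$, or $h_i>1/2$ and $h_i/(1-h_i)\le16b_i^2$. The sum of $h_i/(1-h_i)$ over these other indices is at most $2r+64R^2\le66R^2$. Removing the largest leverages instead can only decrease this sum. So $R_0\le(4+\sqrt{66})R\le13R$. $\square$

### A-7 Proof of Proposition 7

Define a symmetric matrix $A$ by

$$x'Ax=2\sum_{i:\,a_i<1}x_ix_{i^*}+\sum_{i:\,a_i=1}x_i^2.$$

Then $\|A\|\le2\sqrt n$ and $\sum_i|A_{ii}|=\#\{i:a_i=1\}$. For $x\in\mathcal M$ and $a_i<1$, we have $x_i^2-2x_ix_{i^*}\le(x_i-x_{i^*})^2\le a_i^2$. The objective in (3) is thus at most $\Delta+2\sqrt n$, and Proposition 2 gives the upper bound.

For the lower bound, take $X=0$ and $Y_i=a_i\epsilon_i/2+g_i/\sqrt2$, with independent random signs $\epsilon_i$ and standard normal $g_i$. This is an admissible null distribution. Given the signs, it is an admissible alternative: its mean has squared norm $\Delta/4$, and lies in $\mathcal M$ because $(a_i+a_j)/2\le L\|Z_i-Z_j\|^s$ for $i\ne j$. The average power of any test over these alternatives is therefore at most its size. $\square$

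## Supplemental Material: Proofs of Lemmas

### S-1 Proof of Lemma 1

Let $\phi$ be the given test and set $X=0$. Take $g\sim N(0,I)$, $\omega\sim N(0,\Omega_j)$ and $\delta$ independent, and put

$$Y=\ell Pg+j\delta+\omega,\qquad j=0,1.$$

Given $(g,\delta)$, the case $j=0$ belongs to $H_0$. The case $j=1$ belongs to $H_1(\rho)$ outside an event of probability $\pi$.

Given $(\delta,\omega)$, the law of $PY$ is $N(P\omega,\ell^2P)$. Its total variation distance from $N(0,\ell^2P)$ is at most $\|\omega\|/\ell$. Thus the test $\psi(y)=E\phi(y+\ell Pg)$ satisfies $|E\psi(QY)-E\phi(Y)|\le\sqrt n/\ell$ for both values of $j$. The laws of $QY$ are the two Gaussian laws in the statement. Take $\ell=\sqrt n/\epsilon$. $\square$

### S-2 Proof of Lemma 2

Suppose the lemma fails. Then there is a sequence of designs, of possibly varying dimension, with matrices $D$ and $\Sigma$ such that $\|D\|=1$ and $\Xi=\Sigma-QDQ$ satisfies $\|\Xi\|\to0$.

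Let $\|\cdot\|_4$ be the Schatten 4-norm. We use Hölder's inequality $\|UV\|\le\|U\|_4\|V\|_4$, and the fact that multiplication by a contraction increases neither norm. Put $F=D_+^{1/2}$ and $G=D_-^{1/2}$. Then

$$FG=0,\qquad\|F\|_4,\|G\|_4\le1,\qquad\|\Xi_\pm^{1/2}\|_4\to0.$$

*Factorization.* This step follows Douglas (1966). For $z$ in the range of $Q$,

$$0\le z'\Sigma z=\|Fz\|^2+\|\Xi_+^{1/2}z\|^2-\|Gz\|^2-\|\Xi_-^{1/2}z\|^2.$$

So the map $(Fz,\Xi_+^{1/2}z)\mapsto(Gz,\Xi_-^{1/2}z)$ is well defined and extends to a linear contraction $\tilde C$ of $\mathbb R^{2n}$.

For $z$ in the range of $M$, we have $z'\Sigma z=0$, so the norm is preserved. A contraction with $\|\tilde Cw\|=\|w\|$ satisfies $\tilde C'\tilde Cw=w$. For these $z$, therefore, $\tilde C'$ maps $(Gz,\Xi_-^{1/2}z)$ back to $(Fz,\Xi_+^{1/2}z)$.

Let $C$ be the upper left $n\times n$ block of $\tilde C$, and put $N=G-CF$ and $T=CD_+C'$. The upper blocks of the two relations give

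$$\|NQ\|_4\to0,\qquad\|(F-C'G)M\|_4\to0. \tag{S.1}$$

Because $FG=0$,

$$NG=D_-,\qquad NF=-CD_+,\qquad NN'=D_-+T.$$

Pass to a subsequence along which $\|D_+\|\to x$, $\|D_-\|\to y$ and $\|T\|\to t$. Then $x^2+y^2=1$ and $\limsup\langle D_-,T\rangle\le yt$. The leverage bounds give

$$\|PD_\pm\|^2\le p\|D_\pm\|^2,\qquad\|D_+M\|^2\ge(1-h)\|D_+\|^2.$$

*Step 1.* By (S.1),

$$\|D_-\|^2=\operatorname{tr}(GND_-)=\operatorname{tr}(GN\,PD_-)+o(1)\le\|GN\|\,\|PD_-\|+o(1).$$

Since $\|GN\|^2=\langle D_-,D_-+T\rangle$, the limit is $y^2\le(y^2+yt)^{1/2}\sqrt p\,y$. Hence

$$(1-p)y\le pt. \tag{S.2}$$

*Step 2.* In the same way,

$$\|T\|^2\le\|CD_+\|^2=-\operatorname{tr}(FC'ND_+)\le\|FC'N\|\,\|PD_+\|+o(1).$$

Here $\|FC'N\|^2=\langle T,D_-+T\rangle$, whose upper limit is at most $t(y+t)\le t^2/(1-p)$ by (S.2). Hence

$$(1-p)t^2\le px^2. \tag{S.3}$$

*Step 3.* Put $J=G-pN=(1-p)G+pCF$, so that $JJ'=(1-p)^2D_-+p^2T$. Both parts of (S.1), together with $NM=NQM$, give

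$$\|D_+M-FC'JM\|\to0.$$

Also $\|FC'JM\|^2\le\langle T,JJ'\rangle$. Using (S.2) and then (S.3), we obtain

$$(1-h)x^2\le(1-p)^2yt+p^2t^2\le pt^2\le\frac{p^2}{1-p}\,x^2.$$

Condition (5) forces $x=0$. Then $t=0$ by (S.3), and $y=0$ by (S.2). This contradicts $x^2+y^2=1$. $\square$

### S-3 Proof of Lemma 3

Completing the square gives

$$\Psi(D)=\max_{\Sigma=B\Sigma B\succeq0}\{2\operatorname{tr}\Sigma-\|\Sigma-QDQ\|^2\}=2\operatorname{tr}\Sigma(D)-\|A(D)\|^2. \tag{S.4}$$

The expression in braces is jointly concave in $(\Sigma,D)$, so $\Psi$ is concave. By (A.2) and Lemma 2, $\Psi(D)\to-\infty$ as $\|D\|\to\infty$, so the maximum is attained.

The gradient of $U\mapsto\|U_+\|^2$ is $2U_+$. Hence $\partial\Psi/\partial D_{ii}=2A(D)_{ii}$, which characterizes the maximizers. Also,

$$BA^*B=(B+BD^*B)_+-BD^*B\succeq B.$$

Write $\Sigma^*=\Sigma(D^*)$. We have $\langle A^*,QD^*Q\rangle=\langle A^*,D^*\rangle=0$ and $\|\Sigma^*\|^2=\langle B+BD^*B,\Sigma^*\rangle$. Therefore

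$$\|A^*\|^2=\langle A^*,\Sigma^*\rangle=\operatorname{tr}\Sigma^*,$$

and both equal $\nu$ by (S.4). The bounds on $\nu$ follow from $\Psi(0)=r$ and (A.2).

The tail bound is a self-improvement argument in the style of Gehring (1973). Put $H=D^*-D_u$ and $m(u)=\sum_i|H_{ii}|$. For symmetric $U$ and $V$, monotonicity of eigenvalues gives $\|(U+V)_+\|\le\|U_++V_+\|$. Apply this with $U=B+BD_uB$ and $V=BHB$, noting that

$$\langle U_+,V_+\rangle\le(1+u)m(u),\qquad|\langle QD_uQ,QHQ\rangle|\le u\,m(u).$$

The result is

$$\Psi(D^*)\le\Psi(D_u)+(2+4u)m(u)-\{\|QHQ\|^2-\|(BHB)_+\|^2\}.$$

The term in braces equals $\|(BHB)_+-QHQ\|^2$, which is at least $c\|H\|^2$ by Lemma 2. Since $\Psi(D^*)\ge\Psi(D_u)$, it follows that $c\|H\|^2\le6u\,m(u)$ for $u\ge1$.

The function $f(u)=\|H\|^2=\sum_i(|D^*_{ii}|-u)_+^2$ has derivative $-2m(u)$. Thus $cf(u)\le-3uf'(u)$, and $u^{c/3}f(u)$ is nonincreasing on $[1,\infty)$. Finally, $f(1)\le\|D^*\|^2\le\nu/c$ by Lemma 2. $\square$

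### S-4 Proof of Lemma 4

We use the replacement argument for multilinear forms (Rotar', 1979). Replace the $\omega_i$, one at a time, by centered normal variables with the same variances. Because the diagonal is zero, the form is affine in its $i$th argument. The intercept and the slope $L_i$ are independent of that argument, and $EL_i^4\le16\kappa\|A_ne_i\|^4$.

For a function $\varphi$ with three bounded derivatives, Taylor's theorem bounds the total change in $E\varphi(\omega'A_n\omega)$ by

$$C(\kappa,\varphi)\sum_i\|A_ne_i\|^3\le C(\kappa,\varphi)\|A_n\|_{op}\to0.$$

The Gaussian form has mean zero and is distributed as $\sum_j\mu_j(g_j^2-1)$, where $\max_j|\mu_j|\le\|A_n\|_{op}$ and $2\sum_j\mu_j^2\le1$. Choose a subsequence along which $2\sum_j\mu_j^2\to v$. The form then converges to $N(0,v)$, by Lyapunov's theorem if $v>0$ and by Chebyshev's inequality if $v=0$. $\square$
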